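\documentclass[12pt]{llncs}
\usepackage{times}
\usepackage{mathtools}
\usepackage{amssymb}

\newcommand{\APA}{\textsf{APA}}
\newcommand{\Rp}{R_{\mathbf{p}}}
\newcommand{\Ainit}{A_{\mathbf{0}}}
\newcommand{\af}{a_{\mathbf{f}}}
\newcommand{\pve}{\textsf{pos}}
\newcommand{\nve}{\textsf{neg}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Ackermann-Completeness of Uniform Counter Dynamics in Abstract Persuasion Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Arisaka encoded Minsky machines into Abstract Persuasion Argumentation (\APA) with one argument for each counter value. His encoding is \emph{uniform}: up to finitely many exceptions, the arguments of a counter are treated alike, interact only with fixed arguments, and are converted only by constant shifts within the counter. We show that it is decidable whether an argument of a uniform \APA\ can become visible, so no uniform encoding reduces halting to visibility. With a fixed reference set and numbers in unary, the problem is PSPACE-complete without attacks, EXPSPACE-complete with at most one attacking counter, and Ackermann-complete in general, already with two counters.
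\end{abstract}

\section{Introduction}
In Abstract Persuasion Argumentation (\APA) \cite{AS18}, the arguments of a Dung framework \cite{Dung95} appear and disappear. A visible argument may make another one visible, or replace one by another, unless a visible member of a reference set attacks it. A transition executes any non-empty set of the persuasions that are currently possible.

Arisaka \cite{A19} argues that these dynamics are Turing-complete. He encodes a two-counter Minsky machine with an argument $\sigma^i(n)$ for each value $n$ of counter $i$, and proves that every computation of the machine is matched by \APA\ transitions. The converse fails. Take the machine that increments a counter, halts if the counter is then zero, and otherwise decrements it and starts again. It never halts. In its encoding, however, the conversion that advances the control can be executed without the one that increments the counter, and the halting argument appears after four transitions.

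We ask how far an encoding of this kind can be improved. We keep its two forms of persuasion schemata, and allow any number of counters, any constant shifts, attack schemata, and an arbitrary finite set of further attacks and persuasions. We call the resulting frameworks \emph{uniform}. For a fixed reference set and numbers in unary, deciding whether a given argument can become visible has the following complexity. A counter is \emph{attacking} if infinitely many of its arguments attack.
\begin{center}
\begin{tabular}{l|l|l}
Uniform \APA\ with & Visibility is & Hard already with\\ \hline
no attacks & PSPACE-complete & no counter\\
at most one attacking counter\ \ & EXPSPACE-complete & one counter\\
no restriction & Ackermann-complete\ \ & two counters
\end{tabular}
\end{center}
So the encoding cannot be repaired within its format. Without attacks, as in \cite{A19}, the problem is no harder than for finite \APA. Attacks give access to another kind of memory, the \emph{number} of visible arguments in a counter. This memory is lossy, since two arguments may be converted into the same one. We also show that either of two small relaxations of uniformity makes visibility undecidable, so the conclusion of \cite{A19} is correct for \APA\ at large. Our negative result concerns halting signalled by an argument or by a finite state. We make no claim about restricted schedulers or general temporal properties.

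Arisaka and Ito \cite{AI20} note that \APA\ has no explicit way of forcing two persuasions to be executed together, and extend the formalism with one. We know of no earlier decidability result for infinite \APA. The closest work elsewhere is on immediate observation Petri nets \cite{ERW19} and their branching extension \cite{RWE20}, whose transitions resemble conversions and whose coverability problem is PSPACE-complete. Our PSPACE lower bound adapts the tape simulation of \cite{ERW19}, and Lemma~\ref{lem:few} is in the spirit of the pruning arguments of both papers. Their theorems do not apply directly, because a uniform \APA\ has infinitely many arguments and its states are sets. The other two rows rest on simulations in both directions between uniform \APA\ and vector addition systems with resets.

\section{Technical Backgrounds}
\textbf{\APA.} An \APA\ \cite{AS18} has a set $A$ of arguments, attacks $R\subseteq A\times A$, persuasions $\Rp\subseteq A\times(A\cup\{\epsilon\})\times A$, and an initial state $\Ainit\subseteq A$. We identify a state with its set of visible arguments. A persuasion $(a,\alpha,b)$ has \emph{persuader} $a$, \emph{source} $\alpha$ and \emph{target} $b$. It is \emph{possible} in a state $X$, for a reference set $A_x\subseteq A$, iff $a\in X$, $\alpha\in X\cup\{\epsilon\}$, and no member of $X\cap A_x$ attacks $a$. Each non-empty set $\Gamma$ of possible persuasions gives a transition
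\[ X\hookrightarrow^{A_x}(X\setminus\nve(\Gamma))\cup\pve(\Gamma), \]
where $\nve(\Gamma)$ is the set of its sources other than $\epsilon$, and $\pve(\Gamma)$ is the set of its targets. We also admit $\Gamma=\emptyset$, which does not affect reachability.

\medskip\noindent\textbf{Uniform \APA.} Let $A=C\cup\{\sigma^i(n)\mid 1\le i\le k,\ n\in\mathbb N\}$, with $C$ and $\Ainit$ finite. The arguments $\sigma^i(n)$ form \emph{counter} $i$, and $n$ is their \emph{index}. The \APA\ is \emph{uniform} iff $R$ and $\Rp$ consist of finitely many individual attacks and persuasions, together with finitely many schemata of these forms:
\begin{itemize}
\item \emph{updates} $(a,\sigma^i(n),\sigma^i(n+\delta))\in\Rp$;
\item \emph{tests} $(\sigma^i(n),\alpha,b)\in\Rp$;
\item \emph{attack schemata} $(\sigma^i(n),a)\in R$ and $(a,\sigma^i(n))\in R$.
\end{itemize}
In a schema, $i$, $a,b\in A$, $\alpha\in A\cup\{\epsilon\}$ and the \emph{offset} $\delta\in\mathbb Z$ are fixed. The schema stands for all its instances with $n\ge n_0$, where the \emph{threshold} $n_0\in\mathbb N$ is also fixed and $n_0+\delta\ge0$. Counter $i$ is \emph{attacking} iff there is a schema $(\sigma^i(n),a)\in R$. All numbers are written in unary. The encoding of \cite{A19} is uniform, with $k=2$, offsets $\pm1$ and $R=\emptyset$.

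We fix the reference set to be $A$, and call a state \emph{reachable} iff a finite sequence of $\hookrightarrow^A$ transitions, a \emph{run}, leads to it from $\Ainit$. \emph{Visibility} asks, for a uniform \APA\ and an argument $\af$, whether some reachable state contains $\af$.

This covers the other usual conventions. Fixing a reference set $A_x$ that is finite or cofinite on each counter amounts to deleting the attacks from outside $A_x$, which preserves uniformity. If the reference set may be chosen anew at each transition, as in the definition of reachable states in \cite{AS18,A19}, then $\emptyset$ permits every transition that any other choice permits. That is the case $R=\emptyset$.

\medskip\noindent\textbf{Vector addition systems.} A \emph{block VASS} is a finite automaton with finitely many \emph{registers} over $\mathbb N$, partitioned into \emph{blocks}. A transition either adds a vector with entries in $\{-1,0,1\}$, provided that no register becomes negative, or resets all registers of one block to $0$. \emph{Coverability} asks whether a final state can be reached from the initial state with all registers $0$. We use two known results.
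\begin{description}
\item[(F1)] Coverability without resets is EXPSPACE-hard \cite{Lipton76}.
\item[(F2)] Coverability with singleton blocks is decidable \cite{DFS98}, belongs to $\mathbf F_\omega$ \cite{FFSS11}, and is $\mathbf F_\omega$-hard \cite{Sch10}.
\end{description}
Here $\mathbf F_\omega$ is the class of problems decidable in Ackermannian time. It is closed under primitive recursive reductions, and \emph{Ackermann-complete} means complete for it under such reductions \cite{Schmitz16}. The upper bound in (F2) holds for all blocks, as a block can be reset one register at a time.

\section{Encoding of Vector Addition Systems into \APA}
Assume a block VASS $V$ with registers $(i,j)$, where $1\le i\le k$ is the block and $0\le j<d$. We may suppose that it has one final state $q_{\mathbf f}$, and that each transition increments one register, decrements one register, or resets a block. We represent the value of $(i,j)$ in a state $X$ by
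\[ \nu_X(i,j)=|\{n\mid \sigma^i(n)\in X,\ n\equiv j \pmod d\}|. \]
Let $C$ consist of an argument $\top$, the states of $V$, and arguments $s_\tau,w_\tau,w'_\tau,h_\tau$ for each transition $\tau$. Let $\Ainit$ consist of $\top$, the initial state of $V$, one $s_\tau$, and all $h_\tau$. Order the transitions cyclically, with $\tau^+$ following $\tau$. For each $\tau$, leading from $q$ to $q'$, we include the following.
\begin{enumerate}
\item The persuasions $(\top,s_\tau,s_{\tau^+})$ and $(s_\tau,q,w_\tau)$.
\item If $\tau$ increments $(i,j)$: the update $(w_\tau,\sigma^i(n),\sigma^i(n+d))$ for $n\ge0$, and the persuasions $(\top,w_\tau,\sigma^i(j))$ and $(\top,w_\tau,q')$.
\item If $\tau$ decrements $(i,j)$: the update $(w_\tau,\sigma^i(n),\sigma^i(n-d))$ for $n\ge d$, the persuasions $(\sigma^i(j),w_\tau,w'_\tau)$, $(w'_\tau,\sigma^i(j),\top)$ and $(h_\tau,w'_\tau,q')$, and the attack $(\sigma^i(j),h_\tau)$.
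\item If $\tau$ resets block $i$: the update $(w_\tau,\sigma^i(n),\sigma^i(n-d))$ for $n\ge d$, the persuasions $(h_\tau,w_\tau,q')$ and $(w_\tau,\sigma^i(j),\top)$ for all $j<d$, and the attack schema $(\sigma^i(n),h_\tau)$ for $n\ge0$.
\end{enumerate}

\begin{lemma}\label{lem:lower}
$V$ can reach $q_{\mathbf f}$ iff $q_{\mathbf f}$ can become visible in this \APA.
\end{lemma}
\begin{proof}
Suppose that $q\in X$ and that $V$ can take $\tau$ from $(q,\nu_X)$. We make $s_\tau$ visible and convert $q$ into $w_\tau$. For an increment, we raise all visible arguments of counter $i$ by $d$ at once, which vacates $\sigma^i(j)$, and then execute both conversions of $w_\tau$ together. For a decrement, we lower the least visible index congruent to $j$ until it is $j$, and execute the three individual persuasions in order. For a reset, we lower and remove every visible argument of counter $i$, and convert $w_\tau$ into $q'$. Each time $\nu$ changes exactly as $\tau$ prescribes.

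Conversely, take any run. Exactly one $s_\tau$ is visible at all times. Hence at most one of the control arguments $q,w_\tau,w'_\tau$ is visible, and once none is, none reappears. It follows that a counter argument is the source of at most one possible persuasion. Its target is $\top$ or contributes to the same $\nu(i,j)$. Thus $\nu$ can grow only through $(\top,w_\tau,\sigma^i(j))$.

Consider a passage from $q$ through $w_\tau$ to $q'$. If $\tau$ is an increment, that persuasion is executed at most once, since it removes $w_\tau$. If $\tau$ is a decrement, then $\sigma^i(j)$ is visible when $w'_\tau$ appears, because nothing can convert it while $w_\tau$ is visible. It must be converted into $\top$ before $h_\tau$ can act, so $\nu(i,j)$ drops by at least one. If $\tau$ is a reset, $h_\tau$ can act only when all of counter $i$ is invisible. By induction, whenever a state $q$ of $V$ is visible in $X$, $V$ reaches $q$ with register values at least $\nu_X$. \qed
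\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
Visibility in uniform \APA\ is:
\begin{enumerate}
\item PSPACE-hard for $R=\emptyset$ and $k=0$;
\item EXPSPACE-hard for finite $R$, even if $k=1$ or if all offsets are $\pm1$;
\item Ackermann-hard, even if $k=2$ or if all offsets are $\pm1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Take a deterministic linear bounded automaton that accepts with its head on the first cell. Use an argument $\langle j,s\rangle$ for ``cell $j$ holds $s$'', an argument $\langle q,j\rangle$ for ``state $q$, head on $j$'', and auxiliary arguments $\langle q,j,s\rangle$. An instruction that reads $s$ in $q$, writes $s'$, moves from $j$ to $j'$ and enters $q'$ gives
\[ (\langle j,s\rangle,\langle q,j\rangle,\langle q,j,s\rangle),\quad (\langle q,j,s\rangle,\langle j,s\rangle,\langle j,s'\rangle),\quad (\langle j,s'\rangle,\langle q,j,s\rangle,\langle q',j'\rangle), \]
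the second being omitted if $s=s'$. From the initial configuration, at most one persuasion is ever possible, and the run follows the automaton.

(2) Apply Lemma~\ref{lem:lower} to (F1), with a single block or with singleton blocks. Without resets, there are no attack schemata.

(3) Lemma~\ref{lem:lower} and (F2) give the claim for offsets $\pm1$. For $k=2$, we simulate separate resets of registers $x_1,\dots,x_d$ with the two blocks $\{x_1,\dots,x_d\}$ and $\{y_1,\dots,y_d\}$. To reset $x_j$, move any number of units from $x_l$ to $y_l$ for each $l\ne j$, reset the first block, move any number of units back, and reset the second block. Every outcome is at most the correct vector, and the correct vector is an outcome. So coverability is preserved. \qed
\end{proof}

\section{Encoding of Uniform \APA\ into Vector Addition Systems}
Assume a uniform \APA. Let $N\ge2$ be the least number above all thresholds, all absolute values of offsets, and the indices of all counter arguments named in the input, including those in $\Ainit$ and in the goal. The \emph{core} is $K=C\cup\{\sigma^i(n)\mid 1\le i\le k,\ n<N\}$. The $i$-th \emph{tail} of a state $X$ is $T_i=\{n\ge N\mid\sigma^i(n)\in X\}$. The \emph{view} of $X$ consists of $X\cap K$ and of the set of $i$ with $T_i\ne\emptyset$.

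The arguments of a counter outside $K$ occur in the same tests and attacks. Hence the view $v$ of a state determines:
\begin{itemize}
\item the set $P(v)$ of pairs $(\alpha,b)$ such that $\alpha\in K\cup\{\epsilon\}$ and some $(a,\alpha,b)$ is possible; here $b$ is in $C$ or has index below $2N$;
\item the set $D_i(v)$ of offsets of those updates of counter $i$ whose persuader is visible and unattacked.
\end{itemize}
A transition from $X$ amounts to choosing $P\subseteq P(v)$ and, for each $i$ and $x\in T_i$, an \emph{image} $S^i_x$ that is either $\{x\}$ or a non-empty subset of $x+D_i(v)$. It leads to
\begin{equation}\label{eq:step}
\big((X\cap K)\setminus\{\alpha\mid(\alpha,b)\in P\}\big)\ \cup\ \{b\mid(\alpha,b)\in P\}\ \cup\bigcup_{i,\ x\in T_i}\sigma^i(S^i_x).
\end{equation}
In particular, reachable states are finite. A transition is \emph{silent} iff $P=\emptyset$ and all images lie in $[N,\infty)$. Silent transitions preserve the view, so they can be repeated at will. The next lemma shows that they can also carry an argument past others without merging with them.

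\begin{lemma}[Relay]\label{lem:relay}
Let $x\in T_i$ and $y\ge N$ be distinct, let $\delta\in D_i(v)$ have the sign of $y-x$, and let $\gcd D_i(v)$ divide $y-x$. If $\delta$ divides $y-x$, or if $|y-x|\ge2N^3$, then silent transitions can replace $T_i$ by $(T_i\setminus\{x\})\cup\{y\}$ and change nothing else.
\end{lemma}
\begin{proof}
First, $y-x$ is a sum of non-zero members of $D=D_i(v)$. This is clear if $\delta$ divides it. Otherwise write $y-x=\sum_{e\in D}c_ee$ with integers $c_e$, and adjust $c_\delta$ so that $0\le c_e<|\delta|$ for $e\ne\delta$. The terms with $e\ne\delta$ total less than $2N^3$ in absolute value, so $c_\delta>0$. Putting the positive summands first gives a walk from $x$ to $y$ that stays at or above $\min(x,y)\ge N$.

We prove the conclusion for every walk in $[N,\infty)$ with non-zero steps from $D$, by induction on its length. There is nothing to do if $x=y$. Otherwise let $x'$ be its second point. If $x'\notin T_i$, convert $x$ into $x'$ and then apply the hypothesis to the rest of the walk. If $x'\in T_i$, first apply the hypothesis to obtain $(T_i\setminus\{x'\})\cup\{y\}$, and then convert $x$ into $x'$. \qed
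\end{proof}

\noindent\textbf{Summaries.} We now forget everything about a large index except a residue class. A \emph{type} is a pair $(i,Y)$, where $Y\subseteq\mathbb Z$ is a residue class modulo some number in $[1,N)$. Let $K^+=C\cup\{\sigma^i(n)\mid 1\le i\le k,\ n<3N\}$. A \emph{summary} is a pair $(B,\mu)$, where $B\subseteq K^+$ and $\mu$ is a finite multiset of types, whose members we call \emph{tokens}. Its view is that of $B$, except that the $i$-th tail also counts as non-empty if there is a token $(i,Y)$.

The initial summary is $(\Ainit,\emptyset)$. A summary with view $v$ has the moves below. In all but the first, $D=D_i(v)$ must have a non-zero member, $g=\gcd D$, and $Y$ is a class modulo $g$.
\begin{description}
\item[Local.] Replace $B$ by a subset of $K^+$ obtained from $B$ by (\ref{eq:step}), using $P(v)$ and the sets $D_i(v)$.
\item[Out.] If $D$ has a positive member, remove from $B$ some $\sigma^i(x)$ with $x\in Y$ and $x\ge N$, and add a token $(i,Y)$.
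\item[In.] If $D$ has a negative member, remove a token $(i,Y)$, and add to $B$ some $\sigma^i(x)$ with $x\in Y$ and $N\le x<3N$.
\item[Shift.] Replace a token $(i,Z)$ with $Z\cap Y\ne\emptyset$ by $(i,Y)$.
\item[Split.] If $|D|\ge2$, replace one token $(i,Y)$ by two.
\item[Merge.] Replace two tokens $(i,Y)$ by one.
\end{description}
Only Local can change the view.

\begin{lemma}\label{lem:summary}
The reachable states and the reachable summaries have the same views. If a view is reached through states with at most $m$ visible arguments, it is reached through summaries with at most $2Nm$ tokens.
\end{lemma}
\begin{proof}
\emph{From summaries to states.} Let $L=N!$. We show by induction that every reachable $(B,\mu)$ has the following property.
\begin{quote}
For every $H\ge3N$ and every choice of $r_t\in Y_t$ for the tokens $t=(i_t,Y_t)$, some reachable state consists of $B$ and of pairwise distinct arguments $\sigma^{i_t}(n_t)$, one for each token, with $n_t\ge H$ and $n_t\equiv r_t\pmod L$.
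\end{quote}
Such a state has the view of $(B,\mu)$. The initial summary has the property. Local preserves it, since we can make the same choices in (\ref{eq:step}) and leave the arguments $\sigma^{i_t}(n_t)$ in place.

For the other moves we use \emph{relocation}. An argument of counter $i$ with a sufficiently large index $x$ can be moved silently to an index $y$ that has any prescribed residue modulo $L$ within $x+g\mathbb Z$, and is at distance more than $N$ from all other visible indices of the counter. Indeed, Lemma~\ref{lem:relay} offers, in at least one direction, every $y\ge N$ of that residue with $|y-x|\ge2N^3$, and each other visible argument excludes at most $2N+1$ indices. In particular, we can keep $x-y$ below a bound that depends only on $N$ and $|\mu|$.

Let $H$ and residues be prescribed for the summary after the move. We apply the hypothesis with the same residues for the untouched tokens, and with a height bound so large that three relocations and one conversion leave an index above $H$. The remaining residues are arbitrary unless stated below.
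\begin{description}
\item[Out.] Lemma~\ref{lem:relay} moves $x$ up to an unoccupied index above $H$ with the prescribed residue.
\item[In.] Lemma~\ref{lem:relay} moves the argument of the token down to $x$.
\item[Shift.] Choose the residue of the old token in $Z\cap Y$. Since $g$ divides $L$, its argument has an index in $Y$. Relocate it to the prescribed residue.
\item[Split.] Relocate the argument, to isolate it. Convert it by two distinct offsets at once, and relocate the two results to their prescribed residues.
\item[Merge.] Give both old tokens the prescribed residue. Their indices differ by a multiple of $L$, hence of any non-zero $\delta\in D$. Lemma~\ref{lem:relay} moves the lower onto the higher if $\delta>0$, and the higher onto the lower if $\delta<0$.
\end{description}

\emph{From states to summaries.} Say that $(B,\mu)$ \emph{describes} $X$ iff $B$ is $X$ without its counter arguments of index at least $2N$, and $\mu$ consists of one token $(i,Y)$ with $x\in Y$ for each such argument $\sigma^i(x)$. We say that this token \emph{stands for} $x$. The two views are then equal, and $(\Ainit,\emptyset)$ describes $\Ainit$.

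Let $(B,\mu)$ describe $X$, and let $X'$ arise from $P$ and images $S^i_x$. We prepare each counter $i$ in turn by moves that preserve the view, and finish with one Local move that uses $P$. Write $S_x$ for $S^i_x$ and $D$ for $D_i(v)$. If $D\subseteq\{0\}$, then $S_x=\{x\}$ for all $x$, and no preparation is needed. Otherwise, first Shift the token standing for each $x$ to the class $x+g\mathbb Z$. This class contains $S_x$. Also, $|S_x|\ge2$ implies $|D|\ge2$, so the Splits below are available.
\begin{description}
\item[Case 1] $D$ has no negative member. By a Local move with $P=\emptyset$, replace each $x\in T_i$ below $2N$ by $S_x\subseteq[N,3N)$, and apply Out to the resulting indices that are at least $2N$. Split the original token of each $x\ge2N$ into tokens standing for the members of $S_x$. In the final move, this tail stays in place.
\item[Case 2] $D$ has a negative member. Let $S_x^-=S_x\cap[0,2N)$ and $S_x^+=S_x\setminus S_x^-$. Apply Out to each $x\in T_i$ with $x<2N$ and $S_x^+\ne\emptyset$; for such an $x$ to exist, $D$ must have a positive member. Split the token of each $x$ that now has one into a token for each member of $S_x^+$, and one more if $S_x^-\ne\emptyset$. In the latter case $x<3N$, and we apply In to turn the extra token into $\sigma^i(x)$. The $i$-th tail of $B$ is now $\{x\in T_i\mid S_x^-\ne\emptyset\}$. In the final move, each such $x$ receives the image $S_x^-$.
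\end{description}
In both cases, before the final move, Merge the tokens of counter $i$ that stand for the same index. The summary after the final move describes $X'$. The number of tokens never exceeds $\sum_{i,x}|S^i_x|\le2N|X|$. \qed
\end{proof}

\noindent\textbf{The block VASS.} Summaries are not yet monotone, since an additional token can make a tail non-empty and thereby cause an attack. We therefore record in the control which types are present.

Let $W$ have one register for each type and one block for each counter. Its main states are the pairs $(B,U)$ with $B\subseteq K^+$ and $U$ a set of types, and its initial state is $(\Ainit,\emptyset)$. We treat multisets as vectors, and write $\one_U$ for the indicator vector of $U$. For register values $\mathbf m$ in the state $(B,U)$, put $\mathbf u=\mathbf m+\one_U$.

Consider a move other than Merge of the summary $(B,\one_U)$. It changes $B$ into some $B'$, removes a multiset $\rho$ of at most one token, and adds a multiset $\rho'$ of tokens of at most one type. For every $U'$ with
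\[ (U\setminus\supp\rho)\cup\supp\rho'\ \subseteq\ U'\ \subseteq\ U\cup\supp\rho', \]
$W$ has a path from $(B,U)$ to $(B',U')$ through fresh states. The path adds the vector $\rho'-\rho+\one_U-\one_{U'}$, whose entries are in $\{-1,0,1\}$, and so changes $\mathbf u$ by $\rho'-\rho$. It then resets the block of each attacking counter that has no type in $U'$.

\begin{lemma}\label{lem:vass}
(a) If the summary $(B,\mu)$ is reachable, then $W$ reaches $(B,\supp\mu)$ with $\mathbf u\ge\mu$. (b) If $W$ reaches $(B,U)$ with vector $\mathbf u$, then every summary $(B,\mu)$ with $\one_U\le\mu\le\mathbf u$ is reachable.
\end{lemma}
\begin{proof}
Both parts hold initially, and we proceed by induction.

(a) Merge preserves the support and decreases $\mu$, so $W$ need not move. Any other move from $(B,\mu)$ to $(B',\mu')$ is also a move of $(B,\one_{\supp\mu})$. Take its path with $U'=\supp\mu'$. As $\mathbf u-\rho+\rho'\ge\mu'\ge\one_{U'}$, no register becomes negative. The resets affect only blocks on which $\mu'$ vanishes.

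(b) Let a path lead from $(B,U)$ with $\mathbf u$ to $(B',U')$ with $\mathbf u'$, and let $\one_{U'}\le\mu'\le\mathbf u'$. Put $\mu=\max(\mu'+\rho-\rho',\one_U)$, componentwise. Since $\mathbf u'\le\mathbf u-\rho+\rho'$, we have $\one_U\le\mu\le\mathbf u$, so $(B,\mu)$ is reachable.

Because of the resets, $\mathbf u$ vanishes on the block of each attacking counter with no type in $U$. So the view of $(B,\mu)$ differs from that of $(B,\one_U)$ only by additional non-empty tails of non-attacking counters. This leaves every $D_i$ unchanged and can only enlarge $P(v)$. The move is therefore available in $(B,\mu)$. It leads to $B'$ and the multiset $\max(\mu',\one_U-\rho+\rho')$.

Outside $\supp\rho'$ this multiset equals $\mu'$, since there $\one_U-\rho\le\one_{U'}\le\mu'$. If $\rho'\ne0$, the move has preserved the view, so Merge is available for the type of $\rho'$. As $\mu'$ has at least one token of that type, Merges remove the excess. \qed
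\end{proof}

\begin{theorem}[Decidability]\label{thm:dec}
For uniform \APA, visibility and reachability of a given finite state are in $\mathbf F_\omega$. Hence there is no computable reduction of the halting problem to either of them.
\end{theorem}
\begin{proof}
By the choice of $N$, the goal lies in $K$. By Lemmas~\ref{lem:summary} and~\ref{lem:vass}, $\af$ can become visible iff $W$ reaches some $(B,U)$ with $\af\in B$. A state $X\subseteq K$ is determined by its view, so it is reachable iff $W$ reaches $(X,\emptyset)$. The system $W$ has at most $kN^2$ registers and can be constructed in exponential time. Now apply (F2). \qed
\end{proof}

\section{Complexity of Uniform Dynamics}
\textbf{One attacking counter.} In this case $W$ resets only one block, and we can adapt Rackoff's induction \cite{Rackoff78}.

\begin{lemma}\label{lem:rackoff}
Let a block VASS with $s\ge3$ states and $d$ registers reset at most one of its blocks. If a final state is reachable from a configuration, it is reachable within $s^{2^{O(d^3)}}$ steps.
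\end{lemma}
\begin{proof}
Say that a class of systems has \emph{exponent} $c$ iff, in each member with $s\ge3$ states, every configuration that reaches a final state does so within $s^c$ steps. Let $J$ be either empty or a single resettable block, and suppose that the systems with no registers outside $J$ have exponent $c\ge1$. We claim that the systems with $j\le d$ further registers, never reset, have exponent $c((2d+1)c)^j$.

Let $\ell\ge s$ be the resulting length bound for $j$, and take a successful run with $j+1$ further registers. Suppose that one of these is at least $\ell$ at some point, and consider the first such configuration. Ignoring that register, we can finish within $\ell$ steps, and these steps cannot make it negative. If this configuration is the first of the run, we are done. Otherwise, and also if no such configuration exists, we have a successful run on which the further registers never exceed $2\ell$. Storing them in the control gives a system with at most $s(2\ell+1)^d\le\ell^{2d+1}$ states and no registers outside $J$. So $\ell^{(2d+1)c}$ steps suffice, which proves the claim.

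With $J=\emptyset$ and $c=1$, the systems without resets have exponent $c_0=(2d+1)^d$. Next let all registers be in $J$. A shortest successful run has at most $s$ resets, since the configuration after a reset is determined by its state. In each of the at most $s+1$ reset-free segments, only the state reached matters, so each has length at most $s^{c_0}$. These systems thus have exponent $c_0+2$. A second application of the claim, with $c=c_0+2$, proves the lemma. \qed
\end{proof}

\noindent\textbf{No attacks.} Here we can bound the number of visible arguments directly.

\begin{lemma}\label{lem:few}
If $R=\emptyset$ and $\af$ can become visible, it can do so by a run whose states all have at most $|K|+k$ visible arguments.
\end{lemma}
\begin{proof}
Take a run $X_0,\dots,X_\ell\ni\af$, executing sets $\Gamma_0,\dots,\Gamma_{\ell-1}$, with $\sum_t|\Gamma_t|$ minimal. As $R=\emptyset$, a set $\Gamma$ that is possible in a state is possible in any larger state, and there leads to a superset of its former result.

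No member of $\Gamma_t$ has its target in $X_t\setminus\nve(\Gamma_t)$, or shares its target with another member. Otherwise we could omit it and still obtain a superset of $X_{t+1}$. Hence
\[ |X_{t+1}|=|X_t|-|\nve(\Gamma_t)|+|\Gamma_t|\ge|X_t|. \]
It remains to show that each tail of $X_\ell$ has at most one member.

Suppose that $b,b'\in X_\ell\setminus K$ are distinct arguments of one counter. Both have been targets, as $X_0\subseteq K$. Let $b$ be a target for the last time in $\Gamma_t$, and $b'$ for the last time in $\Gamma_{t'}$, where $t'\le t$. Then both are visible from $X_{t+1}$ on, and neither is a source after $\Gamma_t$. Omit from $\Gamma_t$ the persuasion with target $b$. Every later persuasion with persuader $b$ is an instance of a test, and we replace it by the instance with persuader $b'$. The result is a run whose states contain $X_s\setminus\{b\}$ for all $s$. It makes $\af\in K$ visible with fewer persuasions, a contradiction. \qed
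\end{proof}

\begin{theorem}[Classification]
Visibility in uniform \APA\ is PSPACE-complete if $R=\emptyset$, EXPSPACE-complete if at most one counter is attacking, and Ackermann-complete in general, already for two counters.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:lower} gives the lower bounds, and Theorem~\ref{thm:dec} gives the last upper bound.

If $R=\emptyset$, then by Lemmas~\ref{lem:few} and~\ref{lem:summary} it suffices to search the summaries with at most $2N(|K|+k)$ tokens. These have polynomial size, and a move can be guessed and checked in polynomial time.

If at most one counter is attacking, Lemma~\ref{lem:rackoff} applies to $W$, which has exponentially many states and polynomially many registers. It suffices to guess a run of doubly exponential length. Its register values, written in binary, take exponential space.

In both cases, Savitch's theorem removes the non-determinism. \qed
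\end{proof}

\section{Encoding of Minsky Machines beyond Uniformity}
Two conditions in the definition of uniformity cannot be dropped. Assume a deterministic two-counter Minsky machine \cite{Minsky67}. In each non-halting state $q$, it adds some $\delta=\pm1$ to some counter $i$ and enters $q'$, except that it enters $q''$ without a change if $\delta=-1$ and the counter is $0$. In both encodings below, the control waits for evidence that the counter has moved exactly once. The first uses the idea of the alternating bit protocol \cite{BSW69}.

\begin{proposition}
Visibility is undecidable, with $R=\emptyset$ and offsets $\pm1$, if (a) $k=2$ and schemata may be restricted to even or to odd $n$, or (b) $k=3$ and an update may have its target in another counter.
\end{proposition}
\begin{proof}
(a) Represent $(q,n_1,n_2)$ by $\{q,\sigma^1(n_1),\sigma^2(n_2)\}$. For each non-halting $q$ and $p\in\{0,1\}$, take a new argument $q_p$ and the persuasions:
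\begin{itemize}
\item $(\sigma^i(n),q,q_p)$ and $(q_p,\sigma^i(n),\sigma^i(n+\delta))$ for $n\equiv p\pmod2$ with $n+\delta\ge0$;
\item $(\sigma^i(n),q_p,q')$ for $n\not\equiv p\pmod2$;
\item $(\sigma^i(0),q,q'')$ if $\delta=-1$.
\end{itemize}

(b) Represent $(q,n_1,n_2)$ by $\{q_\pi,\sigma^{\pi(1)}(n_1),\sigma^{\pi(2)}(n_2)\}$ for any injection $\pi:\{1,2\}\to\{1,2,3\}$. Let $f$ be the value that $\pi$ omits, and let $\pi'$ be $\pi$ with $\pi(i)$ changed to $f$. Take:
\begin{itemize}
\item $(q_\pi,\sigma^{\pi(i)}(n),\sigma^f(n+\delta))$ for $n+\delta\ge0$;
\item $(\sigma^f(n),q_\pi,q'_{\pi'})$ for all $n$;
\item $(\sigma^{\pi(i)}(0),q_\pi,q''_\pi)$ if $\delta=-1$.
\end{itemize}
For the halting state $q$, all $q_\pi$ are the same argument.

In both cases, start from a representation of a non-halting configuration. Exactly one persuasion is possible at each moment until, after at most three transitions, the next configuration is represented. So the halting argument can become visible iff the machine halts, which is undecidable \cite{Minsky67}. \qed
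\end{proof}

\noindent\textbf{Conclusion.} Visibility in uniform \APA\ is decidable. Depending on the attacks allowed, it is PSPACE-, EXPSPACE- or Ackermann-complete. An encoding that reduces halting to visibility must leave the uniform format, and the parity of the index is enough for that.

\end{document}
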